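# Storage Lower Bounds for Nearest Neighbor Search through Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits must be stored about $n$ objects with fixed identifiers so that the nearest neighbor of a query can be found with few questions to a similarity oracle. When the disorder constant is bounded, Tschopp and Diggavi use $O(n\log^2 n)$ bits and polylogarithmically many questions. We prove that every randomized scheme with constant success probability that stores $S$ bits and asks $Q$ questions per search satisfies
$$SQ(S+Q)=\Omega(n^2/\log^8 n).$$
This holds with unlimited learning, for points on the real line with disorder at most 8. It improves polynomially on the bound $SQ=\tilde\Omega(n)$ that follows from Yao's theorem on function inversion. Standard inversion techniques give $Q=\tilde O(\min\{(n/S)^3,\,n^{3/2}/S\})$ for $S\le n$ at constant disorder. We do not close the gap, but we show that any polynomial strengthening of our bound at constant disorder would also strengthen Yao's bound for inverting general functions.

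We then consider searches in which every question involves the query, as in the hierarchical scheme of Tschopp and Diggavi. For these, $(1+o(1))\,n\log_2 n$ bits are necessary and sufficient to succeed with high probability in polylogarithmically many questions, for any fixed disorder bound $D\ge2$ and $n$ a power of two.

## I. Introduction

Suppose a large collection of objects sits in an archive that we cannot rearrange. We can name any three objects and ask which of the last two is more like the first. Before any query arrives, we may ask as many such questions as we wish, but we may keep only a short summary of the answers. How short can the summary be if later searches are to remain fast?

Tschopp and Diggavi [1] measure a search scheme by the questions asked during learning, the questions asked during a search, and the bits stored in between. Their hierarchical scheme stores $O(n\log^2 n/\log 2D)$ bits, where $D$ is the disorder constant. Their lower bound concerns the search and allows unlimited storage. In this paper, we study how far the storage can be reduced.

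The answer depends on what the search may ask. If every question involves the query, the summary must be essentially as long as a list of all identifiers. If the search may also compare database objects with each other, it can recompute what was not stored, and less than one bit per object suffices. Our main result bounds the price of this recomputation. Up to logarithmic factors, storing $n/s$ bits forces $s^2$ questions for all $s\le n^{1/3}$, and $\sqrt{ns}$ questions for larger $s$.

### A. Relationship to published works

The disorder inequalities are due to Goyal, Lifshits and Schütze [3] and Lifshits and Zhang [4]. The scheme in [4] uses space $O(D^5n+Dn\log n)$. The later version [2] of [1] keeps the storage bound quoted above. Comparison trees are analyzed in [5], under a form of the growth restriction of Karger and Ruhl [6]. We are not aware of a lower bound on storage in this line of work.

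The closest lower bound comes from function inversion. Yao [7] showed that inverting a permutation of $n$ elements with $S$ bits of advice takes $\tilde\Omega(n/S)$ evaluations (see [8] for randomized inverters). Placing objects on a line in an unknown order then gives $SQ=\tilde\Omega(n)$ for our problem. Bounds of this product form are also known for indexes of read-only data [9], [10].

Hellman [11] matches Yao's bound for permutations and uses $\tilde O((n/S)^2)$ evaluations for random functions. Fiat and Naor [12] treat arbitrary functions. Yao's bound was recently matched for very small query times [13]. It is still the best general lower bound [14], and sufficiently strong improvements would imply circuit lower bounds [15]. We can go beyond it because a comparison reveals less than a function evaluation does.

Our upper bounds combine known ideas, and we include them to locate the lower bounds. Inversion was used to save space in nearest neighbor search by McCauley [16], and in searching implicit sets by Aronov et al. [17]. Rebuilding a table at query time is an idea from [18].

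In the lower bounds, we pay for the stored bits by running many searches and taking a union bound. This is the standard multi-instance method (see, e.g., [19]). Treating frequently probed locations separately is also standard. Lemma 3 is a relative of Yao's box problem [7], and the random ordering in Theorem 4 resembles that of [20]. The main new step is to bound how often comparisons can read a given bit of an object's position, and to combine these bounds over all scales.

## II. Definitions and Problem Statement

The database $\mathcal T$ consists of $n$ objects in a hidden space, known by fixed identifiers $1,\dots,n$. The query is a further point $q$. The oracle $\mathcal O(x,u,v)$ returns whichever of $u,v$ is closer to $x$. The distances from any one point are distinct. We write $r_x(y)=i$ if $y$ is the $i$th closest point to $x$ in $\mathcal T\cup\{q\}$, with $r_x(x)=0$.

**Definition 1.** The instance $(\mathcal T,q)$ has *disorder at most $D$* if, for all $x,y,w\in\mathcal T\cup\{q\}$,
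$$r_x(y)\le D\big(\min\{r_x(w),r_w(x)\}+\min\{r_y(w),r_w(y)\}\big).$$

This combines the four inequalities used in [1]. It implies $r_x(y)\le D\,r_y(x)$.

**Definition 2.** An *$(S,Q)$-scheme*, with $S,Q\ge1$, has two phases. The learning phase asks any number of questions about $\mathcal T$ and stores $S$ bits. The search phase reads these bits, asks at most $Q$ adaptive questions about $\mathcal T\cup\{q\}$, and outputs an identifier. Computation is free, and the phases share a random string that is not counted as storage. The scheme is *query-only* if $q$ is an argument of every search question.

A scheme solves the *$R$-nearest neighbor problem* with probability $\delta$ on a class of instances if, for each fixed instance in the class, its output $y$ satisfies $r_q(y)\le R$ with probability at least $\delta$. *With high probability* (w.h.p.) means $\delta\ge1-1/n$.

Our lower bounds allow $q$ in any argument of the oracle. Our algorithms know $D$, and use $q$ only as the first argument. We write $\log$ for $\log_2$ and $H$ for the binary entropy. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$.

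## III. Contributions

Our main result applies to all schemes, and to approximate as well as exact search.

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Let $R$ be a power of two dividing $n$, with $n/R\ge4$. If an $(S,Q)$-scheme solves the $R$-nearest neighbor problem with probability $\delta>0$ on all instances on the real line with disorder at most 8, then
$$SQ(S+Q)\ \ge\ c\,\delta^8\,\frac{(n/R)^2}{\log^8(n/R)}.$$
In particular, for $R=1$ and constant $\delta$,
$$Q=\tilde\Omega\big(\min\{(n/S)^2,\ n/\sqrt S\}\big).$$

The same proof covers two more classical settings.

**Corollary 1.** The bound of Theorem 1 with $R=1$ also holds for:

1. finding the successor of a query key in an unsorted read-only array of $n$ keys, using an $S$-bit index and $Q$ key comparisons;
2. exact nearest neighbor search using an $S$-bit index and $Q$ distance evaluations, in ultrametrics where doubling the radius of a ball multiplies its size by at most 9.

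Sublinear storage is nevertheless possible.

**Theorem 2.** For $\log^3n\le S\le n$, there is a scheme that stores $O(S)$ bits and finds the nearest neighbor w.h.p. on instances of disorder at most $D$, with
$$Q=\tilde O\big(D^5\min\{(n/S)^3,\ n^{3/2}/S\}\big).$$

The table compares the bounds on $Q$ for constant $D\ge8$, omitting logarithms.

| Storage $S$ | Lower bound from [7] | Lower bound, Theorem 1 | Upper bound, Theorem 2 |
|---|---|---|---|
| $n^{0.9}$ | $n^{0.1}$ | $n^{0.2}$ | $n^{0.3}$ |
| $n^{3/4}$ | $n^{1/4}$ | $n^{1/2}$ | $n^{3/4}$ |
| $n^{2/3}$ | $n^{1/3}$ | $n^{2/3}$ | $n^{5/6}$ |
| $n^{1/2}$ | $n^{1/2}$ | $n^{3/4}$ | $n$ |

The remaining gap is tied to the open problem of function inversion. Let $I(n,S)\ge1$ be the least number of evaluations with which one can invert an arbitrary $\phi:[n]\to[n]$ at any given point of its image, with probability $1/2$, using $S$ bits of advice and shared randomness.

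**Theorem 3.** Let $S\le n$ and $I=I(n,S)$. There is a scheme that stores $O(S\log n)$ bits and finds the nearest neighbor w.h.p. on instances of disorder at most $D$, with
$$Q=\tilde O\big(D^5\min\{(n/S)\,I,\ \sqrt{nI}\}\big).$$

If Yao's bound is tight, that is, $I=\tilde O(n/S)$, then Theorem 3 matches Theorem 1 up to logarithms for every $S\le n$ at constant disorder. Hence, raising our lower bound by a factor $n^{\Omega(1)}$, on any spaces of constant disorder, would raise Yao's by a polynomial factor.

For query-only schemes, which include Algorithm 2 of [1], we obtain the leading constant.

**Theorem 4.**

(a) There is a query-only scheme that stores $n\log n+O(n)$ bits and finds the nearest neighbor w.h.p. in $O(D^3\log^3n)$ questions on instances of disorder at most $D$.

(b) Let $n$ be a power of two, and suppose $\beta=\log(2Q+2)/\log n\le1/2$. If a query-only $(S,Q)$-scheme finds the nearest neighbor with probability $\delta$ on all metric instances of disorder at most 2, then
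$$S\ge(\delta-H(\beta))\,n\log n-n\log e.$$

For polylogarithmic $Q$ and success w.h.p., part (b) gives $S\ge n\log n-O(n(\log\log n)^2)$. By contrast, at constant disorder Theorem 2 achieves polylogarithmic $Q$ with $n/\log^C n$ bits, for any fixed $C$.

## IV. Searching with Arbitrary Questions

### A. Lower Bound

Fix a scheme as in Theorem 1, and put $t=3Q+1$. Let $N=2^h$ be the largest power of two not exceeding $3n/(4R)$. Let $\eta$ be the largest integer power of two not exceeding $\delta/(7h)$. Suppose, for a contradiction, that
$$St(S+t)\le\eta^8N^2/24.\tag{1}$$
Then $1\le t\le\eta^4N$, so $m=\eta N$ is a positive integer.

**The instances.** Divide the identifiers into $n/R$ fixed *groups* of size $R$, and the groups into four fixed *layers*:

- Layer 0 has $m$ groups, which we call *marked*.
- Layer 1 has $N$ groups.
- Layers 2 and 3 hold the remaining groups, at most $N$ each.

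This is possible because $4N/3\le n/R<8N/3$ and $m\le N/7$.

Independently for each layer, give its groups distinct, uniformly random *addresses* in $\{0,1\}^h$. Denote the whole assignment by $\omega$. Layer 1 fills every address, which keeps the disorder small. Layer 0 is sparse, which makes most of its address bits independent.

Each object receives a binary word of length $L+1$, where $L=h+2+\log R$. The word consists of the address of its group, the layer number, the index of the object within its group, and a final 1. For $z\in\{0,1\}^h$, the query $q_z$ has the word $z00\cdots0$ of the same length. We place the word $w$ at the real number $\sum_i w_i4^{-i}$. Let $\ell(x,y)$ be the length of the longest common prefix of two words.

**Lemma 1.** The answer to a question is determined by the pairwise values of $\ell$ and the left-to-right order of its three points. If a marked group has address $z$, then $(\mathcal T,q_z)$ has disorder at most 8, and that group consists of the $R$ nearest neighbors of $q_z$.

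The proof is in Appendix A.

**Runs.** By averaging, fix the random string so that the scheme succeeds with probability at least $\delta$ over $\omega$ and a uniformly chosen marked address $z$. Let $\sigma_\omega$ be the stored string.

A *run* is an execution of the search with some string $\sigma\in\{0,1\}^S$ and some query $q_z$, cut off after $Q$ questions. Unless stated otherwise, $\sigma=\sigma_\omega$ and $z$ is uniform over all $N$ addresses.

A run *touches* a group the first time one of its objects appears in a question or as the output. The groups in a question are touched one at a time, before the answer is given. A run touches at most $t$ groups.

Let $c_k$ be the number of touched marked groups whose address shares its first $k$ bits with $z$. Define
$$A_k=\frac{2^k}{m}\,\mathbb E[c_k].$$
Thus $A_k$ measures the fraction of the marked groups near $z$ that the run touches. The address $z$ is marked with probability $m/N$, so
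$$A_0\le t/m\le\eta,\qquad A_h\ge\delta.\tag{2}$$
We will show that no single bit increases this fraction by much.

**One scale.** Fix $0\le k<h$ and put $b=2^k$. The first $k$ bits divide the addresses into $b$ *cells*. A run *exposes* a group if it touches the group, and the group's cell contains $z$ or another group touched by the same run. By Lemma 1, a run can read bit $k+1$ of an address only by exposing its group.

Let $e_\omega(x)$ be the probability, over $z$, that the run exposes the group $x$. Set
$$\rho=\frac{12\,t(S+t)}{\eta^3\,b\,m}.$$

Exposure requires finding two points in one cell, and this is difficult even with the stored bits (proof in Appendix B).

**Lemma 2.** The expected number of marked groups $x$ with $e_\omega(x)>\rho$ is at most $2\eta m$.

If $A_{k+1}>A_k$, the search predicts bit $k+1$ of addresses before reading it. By Lemma 2, many independent runs can be made before their predictions concern bits that have already been read. The $S$ stored bits must account for all these predictions together. This gives the next lemma (proof in Appendix C).

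**Lemma 3.** $A_{k+1}-A_k\le4\eta+\sqrt{2Sb\rho/(\eta m)}$.

*Proof of Theorem 1.* Substituting $\rho$ and $m=\eta N$, and using (1),
$$A_{k+1}-A_k\le4\eta+\sqrt{\frac{24\,St(S+t)}{\eta^6N^2}}\le5\eta .$$
Summing over $k$ and using (2) gives $\delta\le\eta+5h\eta\le6\delta/7$, a contradiction. Hence (1) is false. The theorem follows from $t\le4Q$, $\eta>\delta/(14h)$, $N>3n/(8R)$ and $h\le\log(n/R)$. ∎

Corollary 1 is proved in Appendix D.

### B. Data Structures of Sublinear Size

We use the sampling hierarchy of [1], stopped early, with pointers stored only for sampled objects (proof in Appendix E).

**Lemma 4.** Let $1\le M\le n$. From the shared random string and $O(MD^3\log^3n)$ questions about $\mathcal T$, one can build a table of $O(M\log n)$ bits on a set $P$ of at most $M$ *pivots*. Given any $u\in\mathcal T\cup\{q\}$, the table and $O(D^3\log^3n)$ questions $\mathcal O(u,\cdot,\cdot)$ yield a pivot $f(u)$ and a list $C(u)$ of $O(D\log n)$ pivots. On an instance of disorder at most $D$, with probability $1-O(n^{-3})$:

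1. every pivot has at most $F=\lceil11D(n/M)\ln n\rceil$ preimages in $\mathcal T$ under $f$;
2. the nearest neighbor $y$ of $q$ satisfies $f(y)\in C(q)$.

A search therefore only needs the preimages of a few pivots. Since it can evaluate $f$, it can recover them by Hellman's method (proof in Appendix F).

**Lemma 5.** Let $f:[n]\to P$ be at most $F$-to-one, with $|P|\le n$, and let $\kappa\in[n]$. With shared randomness, one can store $O((n/\kappa)\log n)$ bits so that the following holds. Given $p\in P$, one can use $O(F\kappa^2)$ evaluations of $f$ to list $O(F\kappa^2)$ identifiers. Each fixed $y\in f^{-1}(p)$ is listed with probability at least $1/2$.

Theorems 2 and 3 follow by choosing $M$ and $\kappa$, and deciding whether to store the table or rebuild it (Appendix G).

## V. Searching with Questions about the Query Only

A query-only search cannot run the procedure of Lemma 4 on database objects, so we store the preimages explicitly.

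*Proof of Theorem 4(a).* Apply Lemma 4 with $M=\lceil n/\log n\rceil$. Store the table, the list of all identifiers sorted by $f$, and the position at which each pivot's preimages begin. This takes $n\lceil\log n\rceil+O(n)$ bits. To search, compute $C(q)$ and scan the $O(D^2\log^3n)$ preimages of its members. ∎

For the lower bound, we place the objects at the leaves of a binary tree in random order. The search then learns the address of an object only up to its first disagreement with the query.

We run all $n$ queries in random order. A new disagreement is uncovered only when a query is closer to the object than all earlier queries that touched it. This happens $O(\log(Q+1))$ times per object on average. Every other uncovered bit is predicted correctly by the current query, and the stored string must pay for these predictions. The details are in Appendix H.

## VI. Conclusions

At constant disorder, the storage of [1] can be reduced to $(1+o(1))\,n\log n$ bits. It cannot be reduced further if the search asks polylogarithmically many questions, all involving the query, and succeeds w.h.p. Questions about the database itself permit sublinear storage, subject to $SQ(S+Q)=\tilde\Omega(n^2)$.

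For $n^{3/4}\le S\le n$ and constant $D\ge8$, the optimal number of questions lies between $(n/S)^2$ and $(n/S)^3$, up to logarithms. We leave its exact value open. By Theorem 3, a polynomially better lower bound requires progress on function inversion.

## Appendix

### A. Proof of Lemma 1

If $x\ne y$ and $\ell(x,y)=p$, their distance lies strictly between $\frac23\,4^{-p-1}$ and $\frac43\,4^{-p-1}$. These intervals are disjoint, so a longer common prefix means a smaller distance. If $\ell(x,u)=\ell(x,v)$, then $u$ and $v$ lie on the same side of $x$, and the order decides which is closer. This proves the first claim, and shows that the distances from any point are distinct.

Now let $z$ be marked. The objects of the marked group at $z$ are exactly those sharing at least $h+2$ digits with $q_z$. They are therefore its $R$ nearest neighbors.

Let $n_p(x)$ count the points, including $x$, that share their first $p$ digits with $x$. For $0\le p\le L$ we claim that
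$$n_p(x)\le2^{L-p}+1,\qquad n_{p+1}(x)\ge2^{L-p}/8.\tag{3}$$
The first inequality holds because the words of objects are distinct and end in 1. For the second, there are three cases.

- If $p<h$, layer 1 supplies $2^{h-p-1}R=2^{L-p}/8$ points.
- If $h\le p<L$, the group of $x$ supplies $\min\{R,2^{L-p-1}\}\ge2^{L-p}/4$ points. For $x=q_z$, use the marked group at $z$.
- If $p=L$, the point $x$ itself suffices.

If $\ell(x,y)=p$, then $n_{p+1}(x)\le r_x(y)\le n_p(x)-1$. Hence
$$2^{L-p}/8\le r_x(y)\le2^{L-p}.$$
For any $w$, one of $\ell(x,w)$ and $\ell(y,w)$ is at most $p$. Both ranks of that pair are then at least $r_x(y)/8$. So the disorder is at most 8. ∎

### B. Proof of Lemma 2

For fixed $\omega$, call a group *popular* if a run touches it with probability greater than $\theta=t/(\eta^2b)$. These probabilities sum to at most $t$, so at most $\eta^2b$ groups are popular. Call a cell *clean* if it contains no popular group. Each cell holds at most $N/b$ marked groups. Hence at most $\eta^2N=\eta m$ marked groups lie outside clean cells.

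Call a touch a *hit* if the group's cell contains $z$ or a group touched earlier in the same run. Let $\mu$ be the expected number of hits on unpopular groups in one run, over $\omega$ and $z$. In any cell, the number of exposed groups is at most twice the number of hits. Therefore
$$\mathbb E\sum_{x\text{ in a clean cell}}e_\omega(x)\le2\mu.\tag{4}$$

To bound $\mu$, make $j=\lceil1/(2\theta)\rceil$ runs, with independent uniform addresses $z_1,\dots,z_j$ and the same $\omega$. Together they touch at most $jt\le t+\eta^2b/2\le N/2$ groups. When all runs use the string $\sigma$, let $X_\sigma$ be the number of hits on groups not touched by any earlier run.

First fix $\sigma$, independently of $\omega$. Reveal the address of each group when it is first touched by any run. The revealed addresses and the $z_i$ determine all answers so far, and hence the next group to be touched.

Given the past, a new address is uniform over the addresses not yet revealed in its layer. There are at least $N/2$ of these. A hit requires the address to lie in one of at most $t$ known cells, which has probability at most $2t/b$. Thus
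$$\mathbb E\,2^{X_\sigma}\le(1+2t/b)^{jt}\le2^{3jt^2/b}.$$
For the true string, Jensen's inequality gives
$$\mathbb E X_{\sigma_\omega}\le\log\sum_\sigma\mathbb E\,2^{X_\sigma}\le S+3jt^2/b.$$

On the other hand, the runs are independent once $\omega$ is fixed. An unpopular group is missed by all runs before run $i$ with probability at least $1-(j-1)\theta\ge1/2$, independently of whether run $i$ hits it. Hence $\mathbb E X_{\sigma_\omega}\ge j\mu/2$. Combining the two estimates,
$$\mu\le\frac{2S}{j}+\frac{6t^2}{b}\le4S\theta+\frac{6t^2}{b}\le\frac{6t(S+t)}{\eta^2b}.$$

By (4), the expected number of groups in clean cells with $e_\omega(x)>\rho$ is at most $2\mu/\rho\le\eta m$. Adding the marked groups outside clean cells proves the lemma. ∎

### C. Proof of Lemma 3

Make $j=\lceil\eta/\rho\rceil$ runs, with independent uniform addresses $z_1,\dots,z_j$ and the same $\omega$. Run $i$ makes a *bet* whenever it touches a marked group in the cell of $z_i$. The bet gains $+1$ if bit $k+1$ of the group's address agrees with $z_i$, and $-1$ otherwise. One run gains $2c_{k+1}-c_k$. With the true string, the expected total gain is therefore
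$$\frac{jm}{b}\,(A_{k+1}-A_k).\tag{5}$$

Call a marked group *free* if flipping bit $k+1$ of its address does not give the address of another marked group. Call a bet *fair* if its group is free and was not exposed by an earlier run.

**Unfair bets.** Fix $i$. We bound the expected number of marked groups that are not free or are exposed before run $i$.

- A marked group fails to be free with probability $(m-1)/(N-1)\le\eta$. This contributes at most $\eta m$.
- Groups with $e_\omega(x)>\rho$ contribute at most $2\eta m$, by Lemma 2.
- Any other group is exposed before run $i$ with probability at most $(j-1)\rho\le\eta$. This contributes at most $\eta m$.

This set of groups is determined by $\omega,z_1,\dots,z_{i-1}$. Each of its members lies in the cell of $z_i$ with conditional probability $1/b$. Summing over $i$, the expected number of unfair bets is at most $4\eta jm/b$, and so is their expected gain.

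**Fair bets.** Condition on all the $z_i$, on all unmarked addresses, and on all marked addresses with bit $k+1$ deleted. This determines which groups are free. Condition also on bit $k+1$ of the marked groups that are not free. Denote all this information by $\mathcal F$.

Given $\mathcal F$, the missing bits of the free groups are independent and uniform. The cell of every group is known. So is
$$W=\sum_{i=1}^j\#\{\text{marked groups in the cell of }z_i\},$$
which bounds the number of bets and has mean $jm/b$.

Fix $\sigma$, and simulate the runs in order with this string. Reveal a missing bit as soon as its group becomes exposed. This suffices to answer every question. Indeed, any two points of a question fall under one of three cases.

- They belong to the same group. Their prefix length and order then do not depend on $\omega$.
- They lie in different cells. Their prefix length and order are then determined by $\mathcal F$.
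- They lie in the same cell but not in the same group. Each is then the query or belongs to an exposed group, so both words are known.

By Lemma 1, the answer is determined.

When a fair bet is made, its group has not been exposed by an earlier run, and has not yet been touched by the current one. Its missing bit is therefore unrevealed, and the gain is a uniform sign given the past. Let $Y_\sigma$ be the total gain of the fair bets. There are at most $W$ of them, so for every $\lambda>0$,
$$\mathbb E[e^{\lambda Y_\sigma}\mid\mathcal F]\le(\cosh\lambda)^W\le e^{\lambda^2W/2}.$$
Summing over the $2^S$ strings and applying Jensen's inequality,
$$\mathbb E[Y_{\sigma_\omega}\mid\mathcal F]\le\inf_{\lambda>0}\Big(\frac S\lambda+\frac{\lambda W}2\Big)=\sqrt{2SW}.$$
By concavity, $\mathbb E Y_{\sigma_\omega}\le\sqrt{2Sjm/b}$.

Comparing both contributions with (5) gives
$$A_{k+1}-A_k\le4\eta+\sqrt{2Sb/(jm)}.$$
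The lemma follows from $j\ge\eta/\rho$. ∎

### D. Proof of Corollary 1

Lemmas 2 and 3 use only two properties of the oracle. A question involves at most three points, and its answer is determined by their pairwise prefix lengths and order. Take $R=1$.

For part 1, use the real positions as keys. A key comparison has both properties. If $z$ is marked, the successor of $q_z$ is the marked object at $z$.

For part 2, use the ultrametric $2^{-\ell(x,y)}$ on distinct words. A distance evaluation has both properties, and the marked object at $z$ is the unique nearest neighbor of $q_z$. Doubling a radius shortens the required common prefix by at most one digit. By (3), $n_p(x)\le8n_{p+1}(x)+1\le9n_{p+1}(x)$. ∎

### E. Proof of Lemma 4

We may assume that $n$ is large. Put $K=\lceil80D\ln n\rceil$, $M_0=M$ and $M_{i+1}=\lfloor M_i/(2D)\rfloor$. Stop at the first index $J$ with $M_J\le K$. Then $J\le\log n$, and $2D\le M_i/M_{i+1}\le4D$ for $i<J$.

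Let $P_i$ be the set obtained from $M_i$ independent uniform samples of $\mathcal T$. Put $P=P_0$ and $\lambda_i=10(n/M_i)\ln n$. With probability $1-O(n^{-3})$, the following hold for all $u\in\mathcal T\cup\{q\}$ and all levels $i$:

(i) some $x\in P_i$ has $r_u(x)\le\lambda_i$;

(ii) for $i<J$ and $r\in\{2D\lambda_i,\,D\lambda_{i+1}\}$, at most $4rM_i/n$ members of $P_i$ have $r_u(x)\le r$.

Indeed, each instance of (i) fails with probability at most $e^{-\lambda_iM_i/(2n)}=n^{-5}$. In (ii), the mean is at most $2rM_i/n$, and this quantity is at least $20\ln n$. The Chernoff bound gives failure probability at most $n^{-6}$. A union bound proves the claim. Assume from now on that (i) and (ii) hold. Otherwise, all procedures are cut off at their stated budgets.

Set $C_J(u)=P_J$, and let $f_i(u)$ denote the member of $C_i(u)$ closest to $u$. For $i<J$, the *parent* of $x\in P_i$ is $f_{i+1}(x)$. Let $C_i(u)$ consist of the $K$ points closest to $u$ among the children of members of $C_{i+1}(u)$, or all of them if there are fewer. The table holds the parents, which are computed from level $J-1$ down to level 0. It has $O(M\log n)$ bits. We return $C=C_0$ and $f=f_0$.

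We show by downward induction that $C_i(u)$ contains every $x\in P_i$ with $r_u(x)\le2D\lambda_i$. This is clear for $i=J$. If it holds at level $i+1$, then by (i) the parent $p$ of any $x\in P_i$ satisfies $r_x(p)\le\lambda_{i+1}$. If also $r_u(x)\le2D\lambda_i\le\lambda_{i+1}$, then $r_u(p)\le2D\lambda_{i+1}$, so $p\in C_{i+1}(u)$. By (ii), there are at most $K$ such points $x$, so all are kept.

Every child $x$ of $p$ satisfies $r_p(x)\le D\lambda_{i+1}$. By (ii), $p$ has at most $160D^2\ln n$ children. With linear-time selection, each level therefore costs $O(D^3\log^2n)$ questions. This gives both bounds on the number of questions.

Finally, $f(x)=p$ implies $r_p(x)\le D\lambda_0$, so $p$ has at most $D\lambda_0+1\le F$ preimages. The nearest neighbor $y$ satisfies $r_q(f(y))\le D(1+\lambda_0)\le2D\lambda_0$, so $f(y)\in C(q)$. ∎

### F. Proof of Lemma 5

If $4F\kappa^2>n$, list all identifiers. Otherwise, put $s=\lfloor n/(4F\kappa^2)\rfloor$.

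One *trial* uses a random map $g:P\to[n]$ and $s$ chains $x_1,\dots,x_\kappa$. The chains have independent uniform starting points and satisfy $x_{i+1}=g(f(x_i))$. For each chain, store $x_1$ and the end value $f(x_\kappa)$. Given $p$, examine the first $\kappa$ terms of the sequence $p,f(g(p)),\dots$. At the first stored end value, regenerate and list one chain ending there.

Call a chain *good* if it contains $y$, its $f$-values are distinct, and none of them occurs on another chain. If some chain is good, then $y$ is listed. At most one chain is good.

At least $\kappa(n-F\kappa)^{\kappa-1}$ sequences contain $y$ and have distinct $f$-values. A given chain equals each of them with probability $n^{-\kappa}$. It therefore has the first two properties with probability at least
$$\frac\kappa n\Big(1-\frac{F\kappa^2}{n}\Big)\ge\frac{3\kappa}{4n}.$$

Given such a chain, generate the others until one meets its $f$-values. Each step either repeats an earlier step of these other chains or draws a uniform identifier. The probability of a meeting is thus at most $s\kappa\cdot F\kappa/n\le1/4$.

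A trial therefore succeeds with probability at least $9s\kappa/(16n)$. Use $\lceil2n/(s\kappa)\rceil=O(F\kappa)$ independent trials. They contain $O(n/\kappa)$ chains, cost $O(\kappa)$ evaluations each, and all fail with probability at most $e^{-9/8}<1/2$. ∎

### G. Proof of Theorems 2 and 3

Condition on the event of Lemma 4, and let $y$ be the nearest neighbor. In both schemes, the search lists candidates and returns the one closest to $q$.

*Theorem 2.* Take $\kappa=\lceil(n/S)\log^2n\rceil$, and build $\lceil3\log n\rceil$ independent copies of the structure of Lemma 5. They use $O(S)$ bits. Apply each copy to every $p\in C(q)$. This lists $y$ with probability at least $1-n^{-3}$, using $\tilde O(D^5(n/M)(n/S)^2)$ questions.

Storing the table of Lemma 4 with $M=\lfloor S/\log n\rfloor$ gives the first bound. For the second, we may assume $S\ge\sqrt n$, since otherwise scanning $\mathcal T$ suffices. Take $M=\lceil n^{3/2}/S\rceil$ and do not store the table. The search rebuilds it from the shared random string in $\tilde O(D^3M)$ questions.

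*Theorem 3.* Choose random maps $\chi:[n]\to[4F]$ and $g:P\times[4F]\to[n]$. Store inversion advice for
$$\phi(x)=g(f(x),\chi(x)).$$
With probability at least $3/4$, no other object has the pair $(f(y),\chi(y))$. Given this, $y$ is the only preimage of $\phi(y)$ with probability at least $(1-1/n)^{n-1}\ge1/e$.

Run the inverter, for at most $I$ evaluations, on each value $g(p,i)$ with $p\in C(q)$ and $i\in[4F]$. This lists $y$ with probability at least $3/(8e)$. With $O(\log n)$ independent repetitions, the failure probability is at most $n^{-3}$. The cost is $O(S\log n)$ bits and $\tilde O(D^5(n/M)I)$ questions. Storing the table with $M=S$ gives the first bound. Rebuilding it with $M=\lceil\sqrt{nI}\rceil\le n$ gives the second. ∎

### H. Proof of Theorem 4(b)

**The instances.** Let $n=2^h$. Give the objects addresses by a uniformly random bijection $\omega:[n]\to\{0,1\}^h$. The query has identifier 0 and an address $z$. Here $\ell$ denotes the common prefix length of addresses. For distinct identifiers $x,y$, put
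$$d(x,y)=3h-\ell(x,y)+\frac{x+y}{2n}.$$
All these distances lie in $[2h,4h]$, so $d$ is a metric. A longer common prefix means a smaller distance, and ties in $\ell$ go to the smaller identifier. Hence
$$2^{h-\ell(x,y)}/2\le r_x(y)\le2^{h-\ell(x,y)}.$$
As in Appendix A, the disorder is at most 2. The nearest neighbor of the query is the object with address $z$.

The answer $\mathcal O(q,x,y)$ is determined by $\ell(q,x)$, $\ell(q,y)$ and the identifiers. For $x\ne y$, the question $\mathcal O(x,q,y)$ returns $y$ exactly when $\ell(q,x)=\ell(q,y)$. Indeed, in that case $\ell(x,y)>\ell(x,q)$. Otherwise $\ell(x,y)\le\ell(x,q)$, and $q$ wins ties. We use these same rules to define the answers when $\omega$ is an arbitrary map.

**Revealing the addresses.** Fix the random string so that the scheme succeeds with probability at least $\delta$ over $\omega$ and a uniform $z$. Using a string $\sigma$, run the search for all $n$ addresses $z$, in an independent uniformly random order. Each run touches at most $2Q+1$ objects.

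When run $z$ touches $x$, read the address of $x$ from the left, up to and including its first disagreement with $z$, or to the end if there is none. The bits read determine all answers. Let $U_\sigma$ be the number of distinct bits ever read. Let $V_\sigma$ count those that disagreed with the current $z$ when first read. Define
$$Z_\sigma=2^{U_\sigma}(1-\beta)^{U_\sigma-V_\sigma}\beta^{V_\sigma}.$$

If the addresses were independent and uniform, each new bit would multiply this product by $2(1-\beta)$ or $2\beta$, with equal probability. Its mean would be 1. Independent addresses form a bijection with probability $n!/n^n\ge e^{-n}$. Under our distribution, therefore, $\mathbb E Z_\sigma\le e^n$ for each fixed $\sigma$.

Write $U,V,Z$ for the values with the true stored string. Summing over $\sigma$ and using Jensen's inequality,
$$\mathbb E\log Z\le S+n\log e.\tag{6}$$

**Counting the bits.** A successful run reads the whole address of the object at $z$. Hence $\mathbb E U\ge\delta nh$.

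Fix $\omega$, and let $t_x$ be the number of runs that touch $x$. This set of runs does not depend on their order. Run $z$ reads a new disagreeing bit of $x$ only if $\ell(z,x)$ strictly exceeds its value in every earlier run that touched $x$. For the $i$th run touching $x$, this has probability at most $1/i$. Now $\sum_{i\le t_x}1/i\le\log(1+t_x)$ and $\sum_xt_x\le n(2Q+1)$. By concavity,
$$\mathbb E V\le n\log(2Q+2)=\beta nh.$$

Since $U\le nh$,
$$\log Z\ge U+(nh-V)\log(1-\beta)+V\log\beta.$$
The right side is nonincreasing in $V$, because $\beta\le1/2$. Taking expectations gives $\mathbb E\log Z\ge(\delta-H(\beta))\,nh$. Together with (6), this proves the theorem. ∎
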